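# Provable Limits of Large-Scale Sampling from Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic benchmarks for Gaussian process (GP) approximations call for large samples that cannot be told apart from exact ones. A sample of size $n$ can be obtained by storing and factorising the covariance matrix. With nearly linear memory, it can instead be obtained in $O(\sqrt\kappa\log n)$ sweeps over the matrix, where $\kappa$ is the condition number. We prove that no intermediate amount of memory helps. For $\kappa$ between a constant and a small power of $n$, *every* algorithm with $n^{2-\delta}$ bits of memory needs $\Omega(\delta\sqrt\kappa\log n)$ sweeps, even to reach total variation distance $0.99$. For high-dimensional RBF kernel matrices at any fixed noise variance up to 1, polynomially many sweeps are needed. We also give a black-box reduction showing that, for polynomially conditioned matrices, approximate sampling from a GP prior is as hard as high-accuracy GP prediction.

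## 1 Introduction

### 1.1 Motivation

Stephenson, Allison and Pyzer-Knapp [1] asked how to generate large datasets from an arbitrary GP without the cubic time and quadratic memory of a Cholesky factorisation, while remaining statistically indistinguishable from exact draws. They recommend contour integral quadrature (CIQ) [2, 3]. Like other Krylov samplers [4], CIQ uses little memory but recomputes the kernel matrix at every iteration. At fixed noise, the bound in [1] is $O(\sqrt n\log n)$ iterations before preconditioning.

One could hope to do much better. Only one sample is required, and only its law matters. A sampler need not approximate a matrix square root, and it may process kernel entries in any way it likes. Generating a benchmark might therefore be far cheaper than the exact regression that the benchmark stands in for. We show that these hopes fail for samplers that work from the covariance matrix.

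### 1.2 Sampling from Gaussian Processes

A noisy GP observed at $n$ points has law $\mathcal N(0,\Sigma)$, where $\Sigma=K+\sigma^2I$. Let $\mathcal C_n(\kappa)$ be the set of symmetric $n\times n$ matrices with spectrum in $[1/\kappa,1]$. Each member is a kernel matrix plus noise of variance $1/\kappa$.

The *error* of a sampler on a class of matrices is the supremum, over the class, of the total variation distance (TV) between its output law and $\mathcal N(0,\Sigma)$. The best test between two equally likely laws is wrong with probability $(1-\mathrm{TV})/2$. An error near 1 therefore means that a single sample exposes the sampler.

Existing lower bounds for Gaussian sampling count matrix-vector products with the *precision* matrix. Chewi et al. [5] proved that $\Omega(\sqrt\kappa\log n)$ products are needed when $\kappa\le n^{1/5-\delta}$, and Zhou and Suzuki [6] extended this to $\kappa\le n^{2-\delta}$. See [7] for parallel queries and [8] for linear systems. These bounds do not apply to algorithms that read the entries. Quadratic memory bounds for one-pass regression appear in [9, 10]. Round lower bounds for distributed optimisation, under structural restrictions on the algorithm, appear in [11].

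Being given the *covariance* creates a further obstacle. With precision input, the squared norm of a sample estimates the trace of an inverse, which is hard to compute. With covariance input, the second moments of a sample are simply the input.

### 1.3 Outline

Section 2 states the main theorem, a tight bound on sweeps for all samplers with subquadratic memory. Section 3 applies it to the RBF kernel. Section 4 reduces prediction to sampling. The proofs are in Appendices A–C.

## 2 Memory and sweeps

**Definition 1 (Sweeping sampler).** A sweeping sampler has $S$ bits of working memory and repeatedly reads the entries of $\Sigma$ row by row. After each entry it updates its memory by an arbitrary measurable function of the memory, the entry, the position in the stream and a random seed. The seed is unlimited and is not charged as memory. Each coordinate of the sample is written once, at any time, to a write-only tape.

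We prove the lower bound in a stronger model. It resembles the way large kernel matrices are divided between processors [12].

**Definition 2 (Two-machine sampler).** Let $n$ be even. Alice holds the first $n/2$ rows of $\Sigma$ and Bob holds the rest. They share a seed and have unlimited time and memory. They speak alternately for $P$ rounds, Alice first. In each round the speaker sends $S$ bits, together with the exact products of their rows with up to $V$ vectors determined by the seed and the earlier rounds. Finally each machine computes a vector, and the sample is the sum of the two.

By passing the memory back and forth, the machines simulate one sweep in two rounds with $V=0$.

**Theorem 1.** *Fix $\delta\in(0,1]$, put $c=10^{-4}$, and let $1080\le\kappa\le n^{c\delta}$. Every two-machine sampler with*
$$S\le n^{2-\delta},\qquad V\le n^{1-\delta},\qquad P\le c\,\delta\sqrt\kappa\,\log n$$
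*has error $1-o(1)$ on $\mathcal C_n(\kappa)$ as $n\to\infty$. In particular, a sweeping sampler with $n^{2-\delta}$ bits and any fixed error below 1 needs $\Omega(\delta\sqrt\kappa\log n)$ sweeps. Both statements also hold for the target $\mathcal N(0,\Sigma^{-1})$.*

For fixed $\delta$, the standard polynomial sampler matches this bound up to a constant factor. A Chebyshev expansion of degree $O(\sqrt\kappa\log n)$ approximates $(\Sigma-I/(2\kappa))^{1/2}$ to within $n^{-3}$. Applying it to a standard Gaussian vector takes one sweep per term. Only $O(n\log n)$ bits are needed, because the three-term recurrence amplifies rounding errors at most polynomially. Adding fresh noise of variance $1/(2\kappa)$, as in [1], gives TV error $o(1)$.

The memory exponent is also sharp. With $O(n^2\log n)$ bits, one sweep suffices.

The hard matrix is built from two random projections, one for each machine. Let $H$ be their sum minus the identity. For an arbitrary pair of projections, the spectrum of $H$ can fill $[-1,1]$. For our random pair it is essentially confined to $\{-1\}\cup[-4/5,4/5]$. The machines must in effect sample from $\mathcal N(0,\gamma I-H)$, with $\gamma$ just above $4/5$.

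We show that the spectral statistics of any vector they can produce are described by a polynomial of degree $O(P)$ that is nonnegative on *all* of $[-1,1]$. For an exact sample, the corresponding polynomial has a factor $\gamma-x$ and changes sign at $\gamma$. Our test extrapolates just beyond $\gamma$ and reads the sign.

Block Krylov descriptions and polynomial test statistics are used for query algorithms in [5, 6]. To obtain such a description for arbitrary messages, we adapt the density-restoring idea of Göös, Pitassi and Watson [13] from Boolean inputs to random subspaces.

### 2.1 Preconditioning

Theorem 1 covers Nyström preconditioners of rank up to $n^{1-\delta}$, including the rank-$\sqrt n$ choice in [1]. It also covers block Krylov methods of that width and, in finite precision, systematic-scan Gibbs samplers. Each machine may even factorise its entire diagonal block. None of these devices improves the worst-case order of the number of rounds.

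## 3 The RBF kernel

Let $k(x,x')=\exp(-\|x-x'\|^2/2)$. In high dimension, its kernel matrices are as hard to sample from as general covariances.

**Lemma 2.** *Let $\Sigma\in\mathcal C_n(\kappa)$ and $0<\sigma_0^2\le1/(4\kappa^2)$. There are $2n$ points in $\mathbb R^{2n}$ whose RBF kernel matrix $K$ has the following properties. Each entry of $K$ is computed from at most one entry of $\Sigma$ together with two diagonal entries. A linear map, determined by the diagonal of $\Sigma$ and computable in $O(n)$ operations, takes $\mathcal N(0,K+\sigma_0^2I)$ to $\mathcal N(0,\Sigma)$.*

Repeating points and averaging reduces the effective noise. This gives a lower bound at a fixed noise level.

**Corollary 3.** *Fix $\delta,\sigma^2\in(0,1]$ and $\epsilon<1$. Suppose a sweeping sampler with $n^{2-\delta}$ bits has error at most $\epsilon$ on the matrices $K+\sigma^2I$, where $K$ ranges over the RBF kernel matrices of $n$ points in $\mathbb R^n$. For all large $n$, it makes at least $n^{c\delta/8}$ sweeps.*

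Some power of $n$ is therefore unavoidable in dimension-free iteration bounds such as that of [1].

## 4 Sampling and prediction

The posterior mean and variance at a test point are
$$k_*^T(K+\sigma^2I)^{-1}y\qquad\text{and}\qquad k_{**}-k_*^T(K+\sigma^2I)^{-1}k_*.$$
Any prior sampler can be used to compute both, whatever its memory and however it accesses the matrix.

**Theorem 4.** *Fix $\epsilon<1$. Let $M\in\mathcal C_n(\kappa)$, $\|a\|,\|b\|\le1$ and $0<\tau<1$. With probability at least $0.99$, one can compute $a^TM^{-1}b$ to within $\tau$ using $O(\log^3(2\kappa/\tau))$ calls to any sampler with error at most $\epsilon$ on $\mathcal C_{2n+3}(\kappa')$, where $\kappa'=O(n^2\kappa^{12}\tau^{-3})$. Each call requires $O(n^2)$ further operations.*

Suppose that, at every inverse-polynomial noise level, sampling with error $0.99$ takes time $O(n^p)$ for some $p\ge2$. Then prediction to any inverse-polynomial accuracy, at such noise levels, takes time $O(n^p\log^3n)$. By Lemma 2, the sampler need only be correct on RBF kernel matrices.

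The reduction deliberately submits some matrices that are not positive definite. We assume nothing about the answers on those inputs. If the sampler overruns its time bound, we stop it and take its output to be zero. We then examine one linear functional of the output, hidden from the sampler by a random shear. When $b^TM^{-1}b$ is small, this functional must often have a prescribed magnitude. When $b^TM^{-1}b$ is large, the input leaves the sampler unable to tell which magnitude was prescribed.

## 5 Discussion and conclusion

For general covariance matrices read in sweeps, the iteration count of Krylov sampling is optimal until the memory is almost large enough to hold the matrix. Accepting a large TV error does not change this. Moreover, a faster general sampler at small noise would give a faster algorithm for accurate prediction.

The results are asymptotic, and we have not optimised the constants. They concern samplers that work from the matrix. Methods that use the input points, such as random Fourier features, lie outside their scope. Appendix D summarises the bounds and Appendix E lists open questions.

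## A Memory and sweeps

Throughout this appendix $n$ is large. All estimates are uniform over the seed, so we fix it and treat the sampler as deterministic. The machines keep to their budget on every input, whether or not it lies in $\mathcal C_n(\kappa)$.

### A.1 The hard instance

Let $N=10\lfloor n/20\rfloor$. We use $N$ coordinates of each machine, put the identity on the remaining coordinates, and ignore those. Set
$$\alpha=\tfrac15,\qquad \beta=\sqrt{\alpha(1-\alpha)}=\tfrac25,\qquad \eta=\frac{36}{\kappa},\qquad \gamma=\tfrac45+2\eta,\qquad x_0=\tfrac45+3\eta\le\tfrac9{10}.$$

Let $\Pi_A,\Pi_B$ be independent, uniformly random orthogonal projections of rank $\alpha N$ on $\mathbb R^N$, and let $H=\Pi_A+\Pi_B-I$. Almost surely the eigenvalues of $H$ are $-1$ and the numbers $\pm\cos\varphi_i$, where the $\varphi_i$ are the principal angles between the two ranges.

The squared cosines form a real Jacobi ensemble. By [14, Theorem 1], the largest is $4\alpha(1-\alpha)+O(N^{-2/3})$ in probability. Hence the event
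$$\mathcal G=\{\text{every eigenvalue of }H\text{ other than }-1\text{ has modulus at most }\tfrac45+\eta\}$$
has probability $1-o(1)$.

Put $W=I+\Pi_A$ and
$$\Sigma=\frac14\begin{pmatrix}I-\frac12\Pi_A&I\\ I&(2+\gamma)I-\Pi_B\end{pmatrix}
=\frac14\,L\begin{pmatrix}W^{-1}&0\\0&\gamma I-H\end{pmatrix}L^T,\qquad L=\begin{pmatrix}I&0\\W&I\end{pmatrix}.$$
Alice's rows depend only on $\Pi_A$, and Bob's only on $\Pi_B$. We have $\|\Sigma\|\le1$ and $\|L^{-1}\|\le3$. On $\mathcal G$ it follows that $\Sigma\succeq(\eta/36)I$, so $\Sigma\in\mathcal C_n(\kappa)$.

On $\mathcal G$, let $R=(\gamma I-H)^{1/2}$. For $y=(y_1,y_2)$ define
$$z(y)=\begin{cases}2(y_2-Wy_1)&\text{for the target }\mathcal N(0,\Sigma),\\ y_2/2&\text{for the target }\mathcal N(0,\Sigma^{-1}).\end{cases}$$
For an exact sample, $z(y)$ is distributed as $R\xi$ in the first case and as $R^{-1}\xi$ in the second. Here $\xi\sim\mathcal N(0,I_N)$ is independent of the projections.

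We append two rounds in which the machines announce their final vectors modulo $4n$, to precision $1/n$. Whenever $\|y\|\le n$, the transcript then determines a vector $\hat y$ with $\|\hat y-y\|\le1$. We define $\hat y$ by the same decoding rule for every transcript.

### A.2 Polynomials and parameters

Let $\rho$ be the semicircle law on $[-2\beta,2\beta]=[-\frac45,\frac45]$. Its orthonormal polynomials are rescaled Chebyshev polynomials of the second kind:
$$u_{-1}=0,\qquad u_0=1,\qquad xu_j=\beta u_{j+1}+\beta u_{j-1}.\tag{1}$$
For $|x|\le x_0$ we have $|x|/(2\beta)\le1+4\eta\le\cosh(3\sqrt\eta)$, so $|u_j(x)|\le(j+1)e^{3j\sqrt\eta}$.

Let $t_0$ be the least odd integer greater than $P+2$, and set
$$D=2t_0+1,\qquad T=t_0+D+3,\qquad \Gamma=n^{\delta/100},\qquad \theta=\Gamma^{-20}=n^{-\delta/5}.$$
The hypotheses give $3(D+1)\sqrt\eta\le36c\delta\log n+O(1)$ and $T=O(n^{c\delta/2}\log n)$. Thus
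$$T\le\Gamma,\qquad \kappa\le\Gamma,\qquad |u_j(x)|\le\Gamma\quad(j\le D+1,\ |x|\le x_0).\tag{2}$$
The total number of bits sent is $s=O(\Gamma n^{2-\delta})$.

### A.3 Exploring the two projections

We follow the protocol while revealing additional information to an observer. The *history* is everything revealed so far.

There are $T$ turns. Alice takes the odd turns and Bob the even ones, and $\Pi_t$ denotes the projection of the party taking turn $t$. We maintain a growing subspace $E$. Write $E_t$ for its value after turn $t$, with $E_{-1}=E_0=0$, and put $F_t=E_t\cap E_{t-1}^\perp$. The space $E_t$ will be invariant under $\Pi_t$, and the history will determine $\Pi_t$ on it. We write $P_F$ for the orthogonal projection onto $F$.

To *probe* a vector $x$ during turn $t$, take its component $x^\perp$ orthogonal to $E$ and reveal $\Pi_tx^\perp$. Then add $\Pi_tx^\perp$ and $(I-\Pi_t)x^\perp$ to $E$. The nonzero vectors among these two, normalised, are called *roots*. They are eigenvectors of $\Pi_t$, orthogonal to each other and to the previous $E$.

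We use concentration on the sphere in the following form. There is an absolute constant $a>0$ such that, if $\Pi$ is a uniform projection of rank $\alpha'N'$ in dimension $N'\ge N/2$ and $x$ is a fixed unit vector, then
$$\mathbb E\exp\big(aN(x^T\Pi x-\alpha')^2\big)\le2.\tag{3}$$
Set $k=\lfloor a\theta^2N/100\rfloor$. Turn $t$ has three steps.

1. **Extend.** Reveal $\Pi_t$ on $F_{t-1}$ and set $E=E_{t-1}+\Pi_tF_{t-1}$. This space is invariant under $\Pi_t$, because $E_{t-1}=E_{t-2}\oplus F_{t-1}$.
2. **Speak.** Reveal the bits of round $t$, if there is such a round. Probe the vectors needed to determine its exact products. If $t=t_0$, probe $\hat y_1$ and $\hat y_2$.
3. **Restore.** While some $F\subseteq E^\perp$ with $\dim F\le k$ satisfies
$$\mathbb E\big[\|P_F(\Pi_t-\alpha I)P_F\|^2\mid\text{history}\big]>\theta^2,\tag{4}$$
choose such an $F$ and a $\frac14$-net of its unit sphere with at most $9^k$ points. Reveal a net point $x$ maximising $|x^T(\Pi_t-\alpha I)x|$, and probe $x$.

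The choices of $F$ and the net depend only on the history. They can be made measurably from countable dense families, since (4) is strict.

The exploration *fails*, and stops, if the number of roots exceeds $k$. Until then $\dim F_t\le k$ and $\dim E\le Tk$.

**Lemma 5.** *With probability $1-o(1)$, the exploration does not fail and*
$$\|P_{F_{t-1}}(\Pi_t-\alpha I)P_{F_{t-1}}\|\le\sqrt\theta\qquad\text{for all }t\le T.\tag{5}$$

*Proof.* Each revealed item is a function of one projection and the earlier history. The two projections therefore remain conditionally independent, and one party's revelations leave the other's conditional law unchanged.

A party's *known space* is $E$ as it stood after that party's latest revelation. Its *reference law* is the uniform law on rank-$\alpha N$ projections that agree with its projection on the known space. Its *deficiency* is the Kullback–Leibler divergence of its conditional law from its reference law. Both deficiencies start at zero and are always nonnegative. We use two facts.

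- **(i)** Revealing a function of the projection that takes at most $m$ values raises the expected deficiency by at most $\log m$. Indeed, the increase is a mutual information.
- **(ii)** Revealing the projection on a subspace determined by the history, and enlarging the known space accordingly, lowers the expected deficiency. The decrease is the divergence between the conditional and reference laws of the revealed data. This is the chain rule, because by orthogonal invariance the old reference law conditioned on the data is the new reference law.

Consider one iteration of step 3. By (i), revealing $x$ costs at most $k\log9$. A $\frac14$-net captures at least half the norm of a symmetric matrix, so (4) gives
$$\mathbb E(x^T\Pi_tx-\alpha)^2>\theta^2/4.$$
Under the reference law, $\Pi_t$ is uniform on $E^\perp$. Its rank fraction $\alpha'$ satisfies $|\alpha'-\alpha|\le2Tk/N\le\theta/4$. Hence $\mathbb E(x^T\Pi_tx-\alpha')^2\ge\theta^2/16$.

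Condition on $x$ and apply the variational inequality $\mathrm{KL}(\nu\|\nu_0)\ge\mathbb E_\nu h-\log\mathbb E_{\nu_0}e^h$ with (3). By (ii), probing $x$ lowers the expected deficiency by at least $aN\theta^2/16-\log2$. The net expected decrease in one iteration is therefore at least
$$aN\theta^2/16-\log2-k\log9\ \ge\ aN\theta^2/32.\tag{6}$$

The messages add at most $s$ to the total expected deficiency, and no other step adds anything. Each iteration creates a root, so the process has boundedly many steps. Summing (6), the expected number of iterations is at most $32s/(aN\theta^2)$.

Step 2 creates $O(\Gamma n^{1-\delta})\le k/2$ roots in all. Failure thus requires more than $k/4$ iterations. By Markov's inequality its probability is
$$O\big(s/(\theta^4N^2)\big)=O(\Gamma n^{-\delta/5})=o(1).$$

At the start of turn $t\ge3$, the speaker has the same conditional law as when step 3 of turn $t-2$ ended. The space $F_{t-1}\subseteq E_{t-2}^\perp$ is determined by the history and has dimension at most $k$. So the norm in (5) has conditional second moment at most $\theta^2$.

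The same holds for $t=2$, because Bob's deficiency is then zero and (6) rules out (4). For $t=1$ we have $F_0=0$. Markov's inequality and a union bound give a further failure probability of at most $T\theta=o(1)$. ∎

### A.4 The spectral statistics of a known vector

Let $w(x)=(1+x)^2(1-x)$, and define
$$m_j(z)=z^Tw(H)u_j(H)z,\qquad \Psi_x(z)=\sum_{j=0}^Du_j(x)\,m_j(z).$$

**Lemma 6.** *Let $z=z(\hat y)$. With probability $1-o(1)$, the event $\mathcal G$ holds and there is a polynomial $f$ of degree at most $D-1$, nonnegative on $[-1,1]$, such that for all $x\in[0,x_0]$,*
$$\Psi_x(z)=f(x)+O(\Gamma^{-5})\|z\|^2,\qquad \Psi_x(Rz)=(\gamma-x)f(x)+O(\Gamma^{-5})\|z\|^2.\tag{7}$$
*The same holds for a vector $z$ independent of the projections. In that case we can also ensure $f\ge\|z\|^2/30$ on $[0,x_0]$.*

*Proof.* Work on $\mathcal G$ and the event of Lemma 5. The space $E_{t_0}$ contains $\hat y_1,\hat y_2$ and is invariant under $\Pi_A$. Hence $z\in E_{t_0}$.

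*Step 1: the explored space is a union of paths.* Fix $t$, write $F=F_{t-1}$, and let $A$ be the compression of $\Pi_t$ to $F$. The map $(I-P_F)\Pi_t:F\to E_{t-1}^\perp$ has Gram matrix $A-A^2$, which is invertible by (5). Let $J_t$ be the isometry in its polar decomposition. Since $\Pi_t^2=\Pi_t$, the restriction of $\Pi_t$ to $F\oplus J_tF$ is
$$\begin{pmatrix}A&\sqrt{A-A^2}\\ \sqrt{A-A^2}&I-A\end{pmatrix}=\begin{pmatrix}\alpha I&\beta I\\ \beta I&(1-\alpha)I\end{pmatrix}+O(\sqrt\theta)\tag{8}$$
in operator norm.

The space $F_t$ is the orthogonal sum of $J_tF_{t-1}$ and the lines through the roots created in turn $t$. For a root $v$ created in turn $b$, put $v_0=v$ and $v_{i+1}=J_{b+i+1}v_i$. As $v$ ranges over the roots, the vectors $v_i$ with $b+i\le t$ form an orthonormal basis of $E_t$.

Extend each path by formal orthonormal vectors to an infinite half-line. On the resulting Hilbert space, which contains $E_T$, define projections $\tilde\Pi_A,\tilde\Pi_B$ as follows. The party that created $v$ acts on $v_0$ by its true eigenvalue, 0 or 1. The party taking turn $b+i+1$ acts on the pair $(v_i,v_{i+1})$ by $\left(\begin{smallmatrix}\alpha&\beta\\ \beta&1-\alpha\end{smallmatrix}\right)$. Let $\tilde H=\tilde\Pi_A+\tilde\Pi_B-I$.

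The blocks (8) and the roots belonging to one party are mutually orthogonal, and they span that party's known space. Therefore
$$\|(H-\tilde H)v\|=O(\sqrt\theta)\|v\|\quad(v\in E_{T-1}),\qquad \tilde HE_t\subseteq E_{t+1}\quad(t<T).\tag{9}$$

*Step 2: spectral measures on the paths.* On each half-line, $\tilde H$ is tridiagonal with off-diagonal entries $\beta$. Its diagonal vanishes except for the first entry $h$, which is $1/5$ or $-4/5$.

Let $G$ be the Stieltjes transform of $\rho$. By the rank-one perturbation formula, the spectral measure $\mu_v$ of $v_0$ has transform $G/(1-hG)$. On the support of $\rho$ we have $\beta^2|G|^2=1$ and $2\beta^2\operatorname{Re}G=x$. So $\mu_v$ has density $\beta^2/(\beta^2+h^2-hx)$ with respect to $\rho$, plus an atom at $h+\beta^2/h$ when $|h|>\beta$. Explicitly,
$$\mu_v=\frac{4\rho}{5(1-x)}\qquad\text{or}\qquad \mu_v=\frac{\rho}{5(1+x)}+\frac34\delta_{-1}.$$
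Thus $w\mu_v=g_v\rho$, where $g_v$ is $\frac45(1+x)^2$ or $\frac15(1-x^2)$.

Since $z\in E_{t_0}$, we can write $z=\sum_vp_v(\tilde H)v_0$ with $\deg p_v\le t_0-1$. Put
$$f=\sum_vp_v^2\,g_v.$$
This polynomial has degree at most $2t_0=D-1$ and is nonnegative on $[-1,1]$. It satisfies
$$\langle z,w(\tilde H)u_j(\tilde H)z\rangle=\int fu_j\,d\rho.\tag{10}$$

*Step 3: comparison with $H$.* Let $Q$ be the spectral projection of $H$ onto its eigenvalues other than $-1$. Define
$$\tilde z_j=u_j(\tilde H)(I+\tilde H)z,\qquad r_j=u_j(H)(I+H)z-Q\tilde z_j\qquad(j\le D+1).$$
We have $\tilde z_j\in E_{t_0+1+j}$. The factor $I+\tilde H$ removes the atom at $-1$, so (2) gives $\|\tilde z_j\|\le2\Gamma\|z\|$. On $\mathcal G$, it also gives $\|u_j(H)Q\|\le\Gamma$.

Now $r_{-1}=0$ and $r_0=Q(H-\tilde H)z$. By (1),
$$\beta r_{j+1}=Hr_j-\beta r_{j-1}+Q(H-\tilde H)\tilde z_j.$$
Solving this recurrence gives
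$$r_j=u_j(H)r_0+\beta^{-1}\sum_{i<j}u_{j-1-i}(H)\,Q(H-\tilde H)\tilde z_i.$$
By (9), $\|r_j\|=O(\sqrt\theta\,\Gamma^3)\|z\|=O(\Gamma^{-7})\|z\|$.

The vector $(I-H^2)z$ lies in the range of $Q$. By (9), it differs from $(I-\tilde H^2)z$ by $O(\sqrt\theta)\|z\|$. Together with (10), this yields
$$m_j(z)=\langle(I-H^2)z,\ \tilde z_j+r_j\rangle=\int fu_j\,d\rho+O(\Gamma^{-7})\|z\|^2\qquad(j\le D+1).$$
For $j\le D$, the recurrence (1) then gives
$$m_j(Rz)=\gamma m_j(z)-\beta m_{j+1}(z)-\beta m_{j-1}(z)=\int(\gamma-x)fu_j\,d\rho+O(\Gamma^{-7})\|z\|^2.$$
Multiply by $u_j(x)$ and sum over $j\le D$. Both $f$ and $(\gamma-x)f$ have degree at most $D$, so they equal their expansions in $u_0,\dots,u_D$. This proves (7).

*Step 4: an independent vector.* Condition on $z$. Run the exploration with the same parameters and no messages, probing $z$ in turn 1. Lemma 5 and Steps 1–3 apply unchanged. Now $z\in E_1$, so the $p_v$ are constants with $\sum_vp_v^2=\|z\|^2$. Both possible polynomials $g_v$ are at least $1/30$ on $[0,9/10]$, which gives the last claim. ∎

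### A.5 Proof of Theorem 1

Let $\mathcal A$ be the event that $\mathcal G$ holds, that $\|y\|^2\le2\Gamma n$, and that
$$\begin{cases}\Psi_{x_0}(z(y))\le-\eta N/40&\text{for the target }\mathcal N(0,\Sigma),\\ \Psi_\gamma(Rz(y))\ge N/40&\text{for the target }\mathcal N(0,\Sigma^{-1}).\end{cases}$$

*Exact samples.* The norm condition holds with probability $1-o(1)$, and $\|\xi\|^2/N\to1$ in probability. Apply Lemma 6 to $\xi$. Since $\gamma-x_0=-\eta$, with probability $1-o(1)$ we have
$$\Psi_{x_0}(R\xi)\le\big(-\eta/30+O(\Gamma^{-5})\big)\|\xi\|^2,\qquad \Psi_\gamma(\xi)\ge\big(1/30-O(\Gamma^{-5})\big)\|\xi\|^2.$$
As $\eta\ge1/\Gamma$, the event $\mathcal A$ has probability $1-o(1)$ for either target.

*The sampler's output.* Suppose that $\mathcal G$ and the norm condition hold. Both statistics are quadratic forms in $y$ of norm $O(\Gamma^3)$, by (2) and $w(-1)=0$. Replacing $y$ by $\hat y$ changes them by $O(\Gamma^{7/2}\sqrt n)=O(\Gamma^{-4}n)$. Outside an event of probability $o(1)$, Lemma 6 therefore gives
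$$\Psi_{x_0}(z(y))\ge f(x_0)-O(\Gamma^{-4}n)\ge-O(\Gamma^{-4}n),\qquad |\Psi_\gamma(Rz(y))|=O(\Gamma^{-4}n).$$
Neither threshold is met, so $\mathcal A$ has probability $o(1)$.

By averaging, there is a pair $(\Pi_A,\Pi_B)$ satisfying $\mathcal G$ for which the two probabilities of $\mathcal A$ differ by $1-o(1)$. Its matrix $\Sigma$ lies in $\mathcal C_n(\kappa)$. ∎

## B The RBF kernel

*Proof of Lemma 2.* Let $\Sigma'=\Sigma\oplus\Sigma$ and $\lambda=1/(2\kappa)$. Define a matrix $G$ by
$$G_{ij}=\log(1+\lambda\Sigma'_{ij})-\mathbf 1_{i=j}\log(1+\sigma_0^2).$$
The operator norm is submultiplicative under entrywise products, so every entrywise power of $\Sigma'$ has norm at most 1. Expanding the logarithm gives
$$G\succeq(\lambda/\kappa-\lambda^2-\sigma_0^2)I\succeq0.$$
Thus $G$ is the Gram matrix of $2n$ points in $\mathbb R^{2n}$. Their RBF kernel matrix is $K_{ij}=d_id_je^{G_{ij}}$, where
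$$d_i^2=e^{-G_{ii}}=\frac{1+\sigma_0^2}{1+\lambda\Sigma'_{ii}}.$$
For all $i,j$, including $i=j$, it follows that
$$(K+\sigma_0^2I)_{ij}=d_id_j(1+\lambda\Sigma'_{ij}).$$
If $y$ is Gaussian with this covariance, then $\big((y_i/d_i-y_{n+i}/d_{n+i})/\sqrt{2\lambda}\big)_{i\le n}$ has law $\mathcal N(0,\Sigma)$. ∎

*Proof of Corollary 3.* Put $m=2\lfloor n^{1-2c\delta}/2\rfloor$, $\kappa=m^{c\delta/2}$ and $\ell=\lceil16\kappa^2\rceil$. For large $n$ we have $2\ell m\le n$ and $n^{2-\delta}\le m^{2-\delta/2}$. From a sweeping sampler with $P$ sweeps, we build a two-machine sampler for $\Sigma\in\mathcal C_m(\kappa)$.

The machines round their diagonal entries down to multiples of $m^{-3}$ and exchange them, using $O(m\log m)$ bits. The resulting matrix $\hat\Sigma$ lies in $\mathcal C_m(2\kappa)$. By [15],
$$\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\hat\Sigma)\big)\le\tfrac32\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F=o(1).$$

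Apply Lemma 2 to $\hat\Sigma$ with $\sigma_0^2=\sigma^2/\ell$, and repeat each point $\ell$ times. List the points arising from Alice's rows first, and pad to $n$ points with copies of the last one. Each machine can compute its own rows of the resulting matrix $K+\sigma^2I$, so together they can simulate the sweeps.

Averaging each group of $\ell$ outputs reduces the noise variance to $\sigma_0^2$. Each machine applies this averaging, followed by the linear map of Lemma 2, to its own part of the output. We obtain a two-machine sampler with $2P+2$ rounds and error at most $\epsilon+o(1)$. Theorem 1, with $\delta/2$ in place of $\delta$, gives
$$2P+2>\tfrac12c\delta\,m^{c\delta/4}\log m.$$
Hence $P\ge n^{c\delta/8}$ for large $n$. ∎

## C Sampling and prediction

Notation in this appendix is local, and constants depend only on $\epsilon$. Put $J=\lceil8/(1-\epsilon)\rceil$ and $\nu_j=(2J)^{-4(j-1)}$ for $1\le j\le J$.

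### C.1 A test for the size of $b^TM^{-1}b$

Let $M\in\mathcal C_n(\kappa)$, let $b$ be any vector, and put $q=b^TM^{-1}b$. Set $A=M\oplus M$, $r=J^3\sqrt\kappa$ and $\Lambda=3r\sqrt{2nJ}$. One trial proceeds as follows.

1. Independently draw $j$ uniformly from $\{1,\dots,J\}$, $t$ uniformly from the unit disc, and $x\sim\mathcal N(0,r^2I_{2n})$. Put $h=(t_1b,t_2b)$.
2. Form
$$\Sigma=\begin{pmatrix}A&Ax+h\\ (Ax+h)^T&\nu_j+2h^Tx+x^TAx\end{pmatrix}.$$
3. Run the sampler on $\Sigma/\Lambda^2$. Multiply its output by $\Lambda$ to obtain $(y,y_0)\in\mathbb R^{2n}\times\mathbb R$.
4. Put $Z=y_0-x^Ty$. Record a *hit* if $\sqrt{\nu_j}/J\le|Z|\le J\sqrt{\nu_j}$.

**Lemma 7.** *Suppose the sampler has error at most $\epsilon$ on $\mathcal C_{2n+1}(Cn^2\kappa^3)$, for a sufficiently large constant $C$. If $q\le\nu_J/2$, a hit has probability at least $5/J$. If $J^4\le q\le4J^4$, a hit has probability at most $4/J$.*

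*Proof.* Put $x'=x+A^{-1}h$ and $s=\nu_j-\|t\|^2q$. Then $\|A^{-1}h\|^2\le\kappa q$ and
$$\Sigma=\begin{pmatrix}I&0\\x'^T&1\end{pmatrix}\begin{pmatrix}A&0\\0&s\end{pmatrix}\begin{pmatrix}I&x'\\0&1\end{pmatrix}.\tag{11}$$

*Small $q$.* Here $s\in[\nu_J/2,1]$. By Markov's inequality, $\|x\|^2\le2nr^2J$ with probability at least $1-1/J$. In that case $1+\|x'\|\le\Lambda$, and (11) places $\Sigma/\Lambda^2$ in the stated class.

For $v=(-x,1)$ we have $v^T\Sigma v=\nu_j$. So the conditional law of $Z$ is within TV distance $\epsilon$ of $\mathcal N(0,\nu_j)$. A standard normal variable has modulus outside $[1/J,J]$ with probability at most $2/J$. The hit probability is therefore at least $1-\epsilon-3/J\ge5/J$.

*Large $q$.* Modify the experiment by drawing $x'\sim\mathcal N(0,r^2I)$ independently of $(j,t)$ and setting $x=x'-A^{-1}h$. This is the usual masking of a shift by a wide Gaussian. It changes the joint law by at most $\sqrt{\kappa q}/(2r)\le1/J$ in TV.

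Given $j$, the variable $s$ is uniform on $[\nu_j-q,\nu_j]$. All these intervals contain $\mathcal I=[1-q,-J^2]$, and
$$\Pr(s\notin\mathcal I\mid j)=(1+J^2)/q\le1/J.$$
Conditional on $s\in\mathcal I$, the variables $s$, $x'$, $j$ and the direction $e=t/\|t\|$ are independent, with $j$ and $e$ uniform. By (11), the sampler's input depends only on $s$ and $x'$. Condition on these and on its output. Then
$$Z=\zeta+\|t\|\,\langle e,\omega\rangle,\qquad \zeta=y_0-x'^Ty,\qquad \omega_i=b^TM^{-1}y^{(i)},$$
where $y^{(1)},y^{(2)}$ are the two halves of $y$. Both $\zeta$ and $\omega\in\mathbb R^2$ are now fixed.

Let $p=\sqrt{-s/q}$ and $Z_0=\zeta+p\langle e,\omega\rangle$. Neither depends on $j$. Since $\|t\|/p=\sqrt{1+\nu_j/|s|}\le1+1/(2J^2)$, we have
$$|Z-Z_0|\le p\|\omega\|/(2J^2).$$
The cosine of a uniform angle falls in a given interval of length $2/J^2$ with probability at most $\frac2\pi\arcsin(1/J)\le1/J$. So, except with probability $1/J$ over $e$, we have $|Z_0|\ge p\|\omega\|/J^2$. Then $|Z|\in[\frac12|Z_0|,\frac32|Z_0|]$ whatever the value of $j$.

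The windows $[\sqrt{\nu_j}/J,\,J\sqrt{\nu_j}]$ are separated by factors of at least 4. At most one of the $J$ values of $j$ therefore gives a hit. Adding the three exceptional probabilities gives the bound $4/J$. ∎

Repeating the trial $O(\log(1/\pi_0))$ times distinguishes the two cases with failure probability at most $\pi_0$.

### C.2 Proof of Theorem 4

*Constant-factor estimates.* For a unit vector $b$ we have $1\le q\le\kappa$. Apply the test to $2^ib$, starting with the largest integer $i$ such that $4^i\kappa\le\nu_J/2$. Increase $i$ until the verdict is "large".

If the verdicts are correct in the two ranges of Lemma 7, we stop after $O(\log(2\kappa))$ tests, with $\nu_J/2<4^iq\le4J^4$. Verdicts between the two ranges do not affect this conclusion. Thus $\hat q=4^{1-i}J^4$ lies in $[q,C_0q]$, where $C_0=8J^4/\nu_J$.

*High accuracy.* Now let $\|b\|\le1$. We maintain a number $u>q$, starting from $u=\kappa+1$. The matrix
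$$M_u=\begin{pmatrix}M&b\\b^T&u\end{pmatrix}$$
is positive definite, and the last diagonal entry of its inverse is $1/(u-q)$. Applying the previous procedure to $M_u/(\kappa+2)$ and the last coordinate vector gives a number $g$ with
$$\frac1{u-q}\le g\le\frac{C_0}{u-q}.$$

If $C_0/g\le\tau$, return $u$, which then satisfies $0<u-q\le\tau$. Otherwise replace $u$ by $u-1/(2g)$. This multiplies $u-q$ by a factor in $[\frac12,1-\frac1{2C_0}]$, and the new value is at least $1/(2g)>\tau/(2C_0)$. There are $O(\log(2\kappa/\tau))$ iterations.

Factorise $M_u$ as in (11) and use $\|M^{-1}b\|\le\kappa$. This shows that $M_u/(\kappa+2)\in\mathcal C_{n+1}(O(\kappa^4/\tau))$ throughout. Lemma 7 therefore requires a sampler for $\mathcal C_{2n+3}(O(n^2\kappa^{12}\tau^{-3}))$.

In total we run $O(\log^2(2\kappa/\tau))$ tests. With $O(\log(2\kappa/\tau))$ trials each, all the required verdicts are correct with probability at least $0.995$.

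Finally, writing $q(v)=v^TM^{-1}v$,
$$a^TM^{-1}b=q\big(\tfrac{a+b}2\big)-q\big(\tfrac{a-b}2\big).$$
Each term is overestimated by at most $\tau$, so their difference is accurate to within $\tau$. ∎

## D Summary of bounds

| Matrices | Memory (bits) | Sweeps |
|---|---|---|
| $\mathcal C_n(\kappa)$ | $\Theta(n^2\log n)$ | $1$ |
| $\mathcal C_n(\kappa)$ | from $\Theta(n\log n)$ to $n^{2-\delta}$ | $\Theta(\sqrt\kappa\log n)$ |
| RBF, fixed noise, unrestricted dimension | from $\Theta(n\log n)$ to $n^{2-\delta}$ | between $n^{c\delta/8}$ and $O(\sqrt n\log n)$ |

*Table 1: Worst-case number of sweeps for fixed $\delta$ and any fixed error in $(0,1)$. The first two rows assume $1080\le\kappa\le n^{c\delta}$.*

## E Further work

Theorem 1 is tight only while $\kappa$ is a small power of $n$, whereas the query bounds of [6] reach almost $n^2$. Widening this range would also improve the exponent in Corollary 3. Our argument counts changes between the two halves of the matrix, so samplers that choose their own row order need a different analysis. Finally, Theorem 4 increases the condition number polynomially and recovers one prediction at a time. We do not know whether either loss is necessary.
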